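# The Exact Price of Label Resampling in Significant Pattern Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot resampling sets a significance threshold for patterns by mining a few datasets whose labels have been redrawn at random. The null hypotheses, however, only say that each non-significant pattern, taken alone, is independent of the label. We ask by how much the resampled datasets can then underestimate the true supremum deviation.

Let $\mu_-\le\mu_+$ be the two class probabilities. The worst-case factor is exactly $1/\mu_-$ for arbitrary languages. For languages with $N$ projections on polynomially many transactions, it is exactly $\sqrt{\mu_+/\mu_-}$, up to an additive term of order $(\ln N)/m$, where $m$ is the dataset size. It follows that the unconditional algorithm FSR-U can have family-wise error rate close to one whenever the classes are unbalanced. For balanced classes there is a transition at $\ln N\asymp\sqrt m$. We give a corrected threshold.

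Our main tool determines, for arbitrary set systems, the exact region of possible values of the expected supremum under binary labels and under Gaussian labels. Its upper boundary is Bennett's maximal inequality with an effective variance, and its lower boundary is the Huber function. In particular, the difference of the two suprema lies between $-\frac12\ln N$ and $\frac13\ln N$, and both constants are optimal.

## 1 Introduction

*Significant pattern mining* searches a dataset for itemsets, subgroups, or other patterns that are associated with a binary label [8]. Since the candidates are very many, the output must be corrected for multiple testing. The usual requirement is a bound $\delta$ on the *Family-Wise Error Rate* (FWER), the probability of reporting any pattern that is independent of the label.

Permutation methods obtain a threshold by mining thousands of randomized datasets [12, 20]. Pellegrina and Vandin [15] proposed a much faster method, FSR. It redraws the labels independently, estimates the *expected* largest quality from about ten such datasets, and adds a concentration margin. Its variant FSR-U is designed for transactions drawn i.i.d. from an arbitrary distribution.

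The analysis of FSR-U has an unusual feature. Bounds based on symmetrization pay a factor 2 in front of the resampled supremum, while FSR-U pays nothing. Its proof uses an identity: redrawing the labels does not change the expected supremum over the null patterns [15, Appendix A.4]. This holds if the null patterns are *jointly* independent of the label, which the null hypotheses do not imply. We determine what should replace this identity.

### 1.1 Contributions

We make three contributions.

First, we find the exact relation between the expected supremum $r$ of a language with $N$ patterns under independent binary labels and its Gaussian counterpart $g$. We give two explicit curves that enclose $(g/\ln N,\ r/\ln N)$, and show that every point between them is a limit of examples (Theorem 1). The curves do not depend on the number of transactions, the frequencies of the patterns, or their overlaps.

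Second, we bound the true supremum deviation by the resampled one, with optimal factors (Theorem 6 and Proposition 7).

Third, we show that the FWER guarantee stated for FSR-U does not hold in general, and identify when it holds asymptotically (Theorem 8). We then restore it for all distributions, using the same resampled datasets (Corollary 9). Our counterexamples do not concern the guarantee of [15] under the conditional null distribution.

The extremal examples and some of the proofs are in the Appendix.

## 2 Related Works

Randomizing labels controls the FWER under *subset pivotality* [8, 20], and it is known that permutation tests can fail when only marginal null hypotheses hold [9]. Our first counterexample uses this known mechanism. Our contribution is the exact size of the effect.

Thresholds made of a resampled expectation and a concentration term were studied by Arlot, Blanchard, and Roquain [1]. They observed that the factor 2 of symmetrization is needed in finite samples but not asymptotically. Kashlak [11] replaces it by a Wasserstein measure of asymmetry. Fromont [7] compares true and bootstrap suprema up to a constant that depends on the weights; see also [14]. The first bound of Theorem 6 is a simple argument of the same kind.

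For symmetric labels, Talagrand [19] and Sharma [17] bound $|r-g|$. For set systems on $m\ge\ln N$ points their bounds are of order $m^{1/4}(\ln N)^{3/4}$. Recent central limit theorems approximate the distribution of a maximum at nearly the root-$m$ rate under general covariance [5, 13], and log-concavity appears in that line of work [18]. The paper [5] also bounds the expected maximum by generic chaining, with a universal constant in front of the Gaussian term. We claim no novelty for the order of magnitude of $|r-g|$. To our knowledge, the exact region and the optimal constants are new.

Our proof borrows several tools:

- the replacement of one variable at a time in a smoothed maximum [4];
- the log-concavity of choice probabilities [3, 16];
- the classical Picone inequality;
- an interpolation of two-point laws modeled on the parabolic martingale [6].

## 3 Preliminaries

### 3.1 Significant Patterns

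A dataset $\mathcal D=\{(s_i,\ell_i)\}_{i=1}^m$ consists of i.i.d. transactions from a distribution $\gamma$, with labels $\ell_i\in\{0,1\}$ of mean $\mu\in(0,1)$. We write
$$\mu_-=\min\{\mu,1-\mu\},\qquad \mu_+=1-\mu_-,\qquad \kappa=\sqrt{\mu_+/\mu_-}.$$
The language $\mathcal L$ is a countable set of patterns, and $f_P(s)\in\{0,1\}$ indicates whether $s$ supports $P$. The *quality* of $P$ and its unbiased estimate are
$$\mathsf q_P=\mathbb E[f_P(s)(\ell-\mu)],\qquad \mathsf q_P(\mathcal D)=\frac1m\sum_i f_P(s_i)(\ell_i-\mu).$$
The statistic $\bar{\mathsf q}_P(\mathcal D)$ uses the average label $\mu(\mathcal D)$ in place of $\mu$. The frequency of $P$ in $\mathcal D$ is $\mathsf f_P(\mathcal D)$. The null patterns form the set $\mathcal L^\star=\{P:\mathsf q_P=0\}$.

Let $\xi_i\sim\mathrm{Bern}(\mu)$ be independent of each other and of $\mathcal D$. We compare the quantities
$$Y=\mathbb E\sup_{P\in\mathcal L^\star}\mathsf q_P(\mathcal D),\qquad \Delta=\mathbb E\sup_{P\in\mathcal L}\big(\mathsf q_P(\mathcal D)-\mathsf q_P\big),\qquad R=\mathbb E\sup_{P\in\mathcal L}\frac1m\sum_if_P(s_i)(\xi_i-\mu).$$
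Clearly $Y\le\Delta$ and $R\ge0$. The identity mentioned in the Introduction is used in [15] to conclude that $Y\le R$.

### 3.2 Few-Shot Resampling

We recall FSR-U [15, Section 4.2]. Let $\Lambda=\ln(4/\delta)$ and
$$\varepsilon_T=\sqrt{\frac{2\min\{\mu(\mathcal D),1/4\}\ln(8/\delta)}m}+\frac{2\ln(8/\delta)}m .$$
The event $E_T=\{|\mu(\mathcal D)-\mu|\le\varepsilon_T\}$ has probability at least $1-\delta/4$ [15]. Let $\check\mu$ and $\hat\mu$ be $\mu(\mathcal D)\mp\varepsilon_T$, clipped to $[0,1]$, and let $\nu=\max_{\check\mu\le x\le\hat\mu}x(1-x)$. The algorithm draws labels $\xi_{ij}\sim\mathrm{Bern}(\hat\mu)$ for $c$ resampled datasets and computes
$$\tilde d=\frac1c\sum_{j=1}^c\sup_{P\in\mathcal L}\frac1m\sum_if_P(s_i)(\xi_{ij}-\check\mu),\qquad \hat r=\tilde d+\sqrt{\frac{\Lambda}{2cm}},$$
$$\hat d=\hat r+\sqrt{\Big(\frac{2\nu\Lambda}m\Big)^2+\frac{2\hat r\Lambda}m}+\frac{2\nu\Lambda}m,\qquad \varepsilon=\hat d+\sqrt{\frac{2\Lambda(\nu+2\hat d)}m}+\frac\Lambda{3m}.$$
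(We read the root of a negative number as zero.) It reports the patterns with $\bar{\mathsf q}_P(\mathcal D)\ge\varepsilon+\varepsilon_T\mathsf f_P(\mathcal D)$.

We use McDiarmid's inequality in the following form [2]. Suppose a function of $n$ independent variables changes by at most $1/n$ when one variable changes. Then each of its tails at distance $x$ from the mean is at most $e^{-2nx^2}$, and its variance is at most $1/(4n)$.

## 4 The Price of Label Resampling

We first compare binary and Gaussian labels (Section 4.1). Passing through the Gaussian model, we then compare true and resampled labels (Section 4.2) and derive the consequences for the FWER (Section 4.3).

### 4.1 Binary and Gaussian Labels

Fix $N\ge2$ and vectors $f_1,\dots,f_m\in\{0,1\}^N$, where $f_{it}$ indicates whether transaction $i$ supports pattern $t$. Let $\zeta_1,\dots,\zeta_m$ be independent centered random variables, each taking two values at distance at most $1$. An example is $\zeta_i=\xi_i-\mu$. Let $\zeta_i'$ be independent centered Gaussians with the same variances, and put
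$$r=\mathbb E\max_t\sum_i\zeta_if_{it},\qquad g=\mathbb E\max_t\sum_i\zeta_i'f_{it},\qquad L=\ln N.$$
Let $h(x)=(1+x)\ln(1+x)-x$ for $x\ge0$, and define
$$F_-(x)=\begin{cases}x^2/2,&0\le x\le1,\\ x-1/2,&x\ge1,\end{cases}\qquad F_+(x)=\frac{x^2}2\,h^{-1}\Big(\frac2{x^2}\Big),\quad F_+(0)=0.$$

**Theorem 1.** *It holds that*
$$F_-(g/L)\ \le\ r/L\ \le\ F_+(g/L).$$
*Conversely, every point $(x,y)$ with $x\ge0$ and $F_-(x)\le y\le F_+(x)$ is a limit of points $(g/L,r/L)$. In particular,*
$$-\tfrac12\ln N\ \le\ r-g\ \le\ \tfrac13\ln N,\tag{1}$$
*and neither constant can be improved.*

The upper bound reads $r\le\lambda h^{-1}(L/\lambda)$ with $\lambda=g^2/(2L)$. The classical maximal inequality derived from Bennett's bound is the same formula with $\lambda$ replaced by the largest variance $\sigma^2$ of a pattern. Since $\lambda\le\sigma^2$, Theorem 1 contains it, while also accounting for the dependence among the patterns.

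To prove Theorem 1, we need a smoothed maximum and four lemmas. For $\eta>0$ and a centered, possibly degenerate, Gaussian vector $G$ in $\mathbb R^N$, let
$$u(y)=\eta\,\mathbb E\ln\sum_te^{(y_t+G_t)/\eta},\qquad p(y)=\nabla u(y).$$
Thus $p_t=\mathbb E\pi_t$, where $\pi$ is the probability vector proportional to $(e^{(y_t+G_t)/\eta})_t$. At a given point $y$, put $C_{tt'}=\mathbb E[\pi_t\pi_{t'}]/\eta>0$. Differentiation gives
$$(Qw)_t:=\langle\nabla\ln p_t(y),w\rangle=\frac1{p_t}\sum_{t'}C_{tt'}(w_t-w_{t'}),$$
$$\mathcal E(a):=\nabla^2u(y)[a,a]=\sum_tp_ta_t(Qa)_t=\frac12\sum_{t,t'}C_{tt'}(a_t-a_{t'})^2 .$$
In particular, $p_t$ is decreasing in $y_{t'}$ for $t'\ne t$.

Prékopa's theorem [16] states that marginals of log-concave functions are log-concave. Since $\pi_t$ is a log-concave function of $y+G$, it follows that $p_t$ is log-concave. Hence
$$p_t(y+w)\le p_t(y)\,e^{(Qw)_t}\qquad\text{for all }w.\tag{2}$$

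For $b>0$ we define two potentials, the second only when $b<\eta$:
$$U^+_G(x)=\min_y\Big\{u(y)+b\sum_te^{(x_t-y_t)/b}-b\Big\},\qquad U^-_G(x)=\max_y\Big\{u(y)-b\sum_te^{(y_t-x_t)/b}+b\Big\}.$$

**Lemma 2.** *Each optimum is attained at a unique point $y$, where*
$$p_t(y)=e^{\pm(x_t-y_t)/b},\qquad U_G^\pm(x)=u(y),\qquad \nabla U_G^\pm(x)=p(y).$$
*Let $G_v=G+\sqrt v\,Zf$, where $f\in\mathbb R^N$ and $Z$ is an independent standard normal. Then $U^\pm_{G_v}(x)$ is continuous in $(x,v)$ for $v\ge0$ and continuously differentiable for $v>0$. Its derivative in $v$ is $\frac12\mathcal E(f)$, evaluated at the optimal $y$.*

*Proof.* The objective of $U^+$ is strictly convex. It tends to infinity with $|y|$, because $u(y)\ge\max_ty_t$.

In the variables $z_t=e^{(y_t-x_t)/b}$, the objective of $U^-$ is
$$\eta\,\mathbb E\ln\sum_tz_t^{b/\eta}e^{(x_t+G_t)/\eta}-b\sum_tz_t+b.$$
Since $b<\eta$, it is strictly concave and has infinite inward slope at the nonzero boundary points of the orthant. It tends to $-\infty$ at the origin and at infinity.

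In both cases the optimum is therefore the unique critical point. This gives the first identity, and $\sum_tp_t=1$ gives the second. The Hessian in $y$ at that point is $\nabla^2u\pm b^{-1}\mathrm{diag}(p)$. It is invertible, since $0\preceq\nabla^2u\preceq\eta^{-1}\mathrm{diag}(p)$. By the implicit function theorem the optimizer is smooth in $(x,v)$, so we may differentiate the objective with $y$ held fixed. The heat equation gives $\partial_vu=\frac12\mathcal E(f)$. Continuity at $v=0$ holds because $u$ changes by $O(\sqrt v)$, uniformly in $y$. ∎

Call $a\in\mathbb R^N$ a *jump* if its entries take at most two values, at distance at most $1$. With $p$, $Q$, and $\mathcal E$ evaluated at the optimizer $y$ for $x$, put
$$D^\pm(x,a)=U_G^\pm(x+a)-U_G^\pm(x)-\langle p,a\rangle.$$
Adding a constant vector to $a$ changes neither $D^\pm(x,a)$ nor $\mathcal E(a)$, and both vanish for constant $a$. Let
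$$\psi(k)=e^k-1-k,\qquad \varphi(k)=\frac{2\psi(k)}{k^2}=2\int_0^1(1-\tau)e^{\tau k}\,d\tau .$$
Quotients by $k$ are extended by continuity at $k=0$.

**Lemma 3.** *If $(1-bk)\varphi(k)\le\alpha^2$ for all $k\ge0$, then $D^+(x,a)\le\frac{\alpha^2}2\mathcal E(a)$ for every jump $a$.*

*Proof.* We may assume $a=\theta\mathbf 1_S$, with $0<\theta\le1$ and $S\ne\emptyset$. The matrix $I+bQ$ is strictly diagonally dominant, so there is a vector $w$ with
$$w+bQw=a.$$
At a largest entry of $w$ we have $(Qw)_t\ge0$, so $w\le\theta$. At a smallest entry we have $(Qw)_t\le0$. If that entry were nonpositive, then $a_t\ge0$ would force $w_t=(Qw)_t=0$, and so $w=0$ and $a=0$. Hence $0<w\le\theta$. Put $k=Qw=(a-w)/b$, which is nonnegative on $S$.

Since $w\geq0$, inequality (2) gives
$$u(y+w)-u(y)=\int_0^1\sum_tw_t\,p_t(y+\tau w)\,d\tau\le\sum_tp_tw_t\frac{e^{k_t}-1}{k_t}.$$
Evaluating the objective of $U^+_G(x+a)$ at $y+w$, we obtain
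$$D^+(x,a)\le\sum_tp_t\Big[(w_t+bk_t)\frac{e^{k_t}-1}{k_t}-a_t\Big]=\frac\theta2\sum_{t\in S}p_tk_t\varphi(k_t).$$
On $S$ we have $0<w_t=\theta-bk_t\le\theta(1-bk_t)$, so $\varphi(k_t)\le\alpha^2\theta/w_t$. Therefore
$$D^+(x,a)\le\frac{\alpha^2}2\sum_tp_t\frac{a_t^2}{w_t}(Qw)_t=\frac{\alpha^2}4\sum_{t,t'}C_{tt'}\Big(\frac{a_t^2}{w_t}-\frac{a_{t'}^2}{w_{t'}}\Big)(w_t-w_{t'}).$$
The product of the two parentheses is at most $(a_t-a_{t'})^2$. This is Picone's inequality, and it follows from $a_t^2w_{t'}/w_t+a_{t'}^2w_t/w_{t'}\ge2a_ta_{t'}$. ∎

**Lemma 4.** *If $b\le1/2$, $b<\eta$, and $\alpha^2=2b$, then $D^-(x,a)\ge\frac{\alpha^2}2\mathcal E(a)$ for every jump $a$.*

*Proof.* We may assume $a=-\theta\mathbf 1_S$, with $0<\theta\le1$ and $S$ a nonempty proper subset. For $t\in S$, let $k_t=(Q\mathbf 1_S)_t\in(0,1/\eta)$. Then $bk_t<1$ and $\mathcal E(a)=\theta^2\sum_{t\in S}p_tk_t$. Put $w_t=\theta/(1-bk_t)$ on $S$, and $w_t=0$ elsewhere.

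We move from $y$ to $y-w$ along the path $y-(w\wedge\tau)$, $\tau\ge0$, where the minimum is taken entrywise. If $w_t>\tau$, then $w\wedge\tau\le\tau\mathbf 1_S$, with equality in entry $t$. Monotonicity in the other entries and (2) give
$$p_t\big(y-(w\wedge\tau)\big)\le p_t(y-\tau\mathbf 1_S)\le p_te^{-\tau k_t}.$$
Integrating along the path,
$$u(y)-u(y-w)=\sum_{t\in S}\int_0^{w_t}p_t\big(y-(w\wedge\tau)\big)\,d\tau\le\sum_{t\in S}p_t\frac{1-e^{-z_t}}{k_t},$$
where $z_t=k_tw_t=(w_t-\theta)/b$. Note that $1/k_t-b=\theta/z_t$. Evaluating the objective of $U_G^-(x+a)$ at $y-w$, we obtain
$$D^-(x,a)\ge\sum_{t\in S}p_t\Big[\theta+b(1-e^{-z_t})-\frac{1-e^{-z_t}}{k_t}\Big]=\theta\sum_{t\in S}p_t\frac{\psi(-z_t)}{z_t}.$$
For $z\ge0$, the elementary inequality $(2+z)e^{-z}\ge2-z$ is equivalent to $\psi(-z)\ge z^2/(2+z)$. Hence
$$D^-(x,a)\ge\sum_{t\in S}p_t\frac{\theta z_t}{2+z_t}=\sum_{t\in S}\frac{\theta^2p_tk_t}{2(1-bk_t)+\theta k_t}.$$
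The last denominator is a convex combination of $2$ and $\theta/b$, so it is at most $1/b$. ∎

The next lemma replaces one binary label by a Gaussian one. It has no error term, so nothing accumulates over the $m$ transactions.

**Lemma 5.** *Let $f\in\{0,1\}^N$. Let $\zeta$ be one of the variables $\zeta_i$, and let $\zeta'$ be its Gaussian counterpart, independent of $G$. Under the hypotheses of Lemma 3 and Lemma 4, respectively,*
$$\mathbb E\,U_G^+(x+\zeta f)\le U^+_{G+\alpha\zeta'f}(x),\qquad \mathbb E\,U_G^-(x+\zeta f)\ge U^-_{G+\alpha\zeta'f}(x).$$

*Proof.* Let $\zeta$ take the values $-A_0<0<B_0$. For $0\le\tau<\tau_1=\min\{A_0,B_0\}$, put $A=A_0-\tau$, $B=B_0-\tau$, and $\theta=A+B$. Let $\zeta_\tau$ equal $B$ with probability $A/\theta$, and $-A$ otherwise. It is centered, has variance $AB$, and tends to $0$ in distribution as $\tau\to\tau_1$.

Let $J=\pm\theta$ be the displacement from $\zeta_\tau$ to its other possible value. For any $C^1$ function $\Phi$,
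$$\frac d{d\tau}\mathbb E\Phi(\zeta_\tau)=\frac{A-B}{\theta^2}\big(\Phi(B)-\Phi(-A)\big)-\frac A\theta\Phi'(B)+\frac B\theta\Phi'(-A)=-\frac1\theta\mathbb E\big[\Phi(\zeta_\tau+J)-\Phi(\zeta_\tau)-J\Phi'(\zeta_\tau)\big].$$
Put $v=\alpha^2(A_0B_0-AB)$, so that $dv/d\tau=\alpha^2\theta$. By Lemma 2,
$$\frac d{d\tau}\mathbb E\,U^\pm_{G_v}(x+\zeta_\tau f)=\frac1\theta\,\mathbb E\Big[\frac{\alpha^2}2\mathcal E(Jf)-D^\pm(x+\zeta_\tau f,Jf)\Big].$$
Since $Jf$ is a jump, the derivative is nonnegative for $U^+$ and nonpositive for $U^-$. Comparing $\tau=0$ with $\tau\to\tau_1$ proves the claim. ∎

*Proof of the inequalities in Theorem 1.* Let $X=\sum_i\zeta_if_i$ and $X'=\sum_i\zeta'_if_i$. Applying Lemma 5 once for each transaction gives
$$\mathbb E\,U_0^+(X)\le U^+_{\alpha X'}(0),\qquad \mathbb E\,U_0^-(X)\ge U^-_{\alpha X'}(0),$$
each under its own hypothesis on $\alpha>0$ and $b$.

*Lower bound.* Taking $y=-bL\mathbf 1$ shows that $U^-_{\alpha X'}(0)\ge\alpha g-bL$. When $G=0$ we have $u(y)=\langle p,y\rangle+\eta H(p)$, where $H$ is the entropy. The optimizer satisfies $y_t=x_t+b\ln p_t$, so
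$$U_0^-(x)=\langle p,x\rangle+(\eta-b)H(p)\le\max_tx_t+(\eta-b)L.$$
Letting $\eta\downarrow b=\alpha^2/2$ gives $r\ge\alpha g-\alpha^2L/2$ for all $0<\alpha\le1$. The supremum of the right side over $\alpha$ is $LF_-(g/L)$. The choice $\alpha=1$ gives the left side of (1).

*Upper bound.* Taking $y=bL\mathbf 1$ shows that $U^+_{\alpha X'}(0)\le\alpha g+(b+\eta)L$. The optimizer for $U_0^+(x)$ satisfies $y_t=x_t-b\ln p_t\ge x_t$, so $U_0^+(x)\ge\max_tx_t$. Letting $\eta\downarrow0$, we get
$$r\le\alpha g+bL\qquad\text{whenever}\quad \frac{1-bk}{\alpha^2}\le\frac1{\varphi(k)}\ \text{ for all }k\ge0.\tag{3}$$

The function $1/\varphi$ is convex. Indeed, convexity means $\varphi\varphi''\le2\varphi'^2$. This is the inequality $\mathbb ET^2\le2(\mathbb ET)^2$ for $T$ with density proportional to $(1-\tau)e^{\tau k}$ on $[0,1]$, and it holds for every nonnegative variable with a log-concave density [10]. So every tangent line of $1/\varphi$ may be used in (3). The tangent at $0$ has $\alpha=1$ and $b=1/3$, which gives the right side of (1).

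If $g=0$, all entries of $X$ coincide and $r=0$. Otherwise let $\lambda=g^2/(2L)$. Choose $z>0$ so that
$$\Psi:=h(e^z-1)=z\psi'(z)-\psi(z)$$
equals $L/\lambda$. Then $g=\lambda\sqrt{2\Psi}$. Writing $\psi=\psi(z)$, we have $\varphi'(z)/\varphi(z)=(\Psi-\psi)/(z\psi)>0$. The tangent at $z$ therefore has
$$b=\frac{\Psi-\psi}{z\Psi},\qquad \alpha^2=\frac{2\psi^2}{z^2\Psi}.$$
Now (3) gives
$$r\le\lambda\Big(\frac{2\psi}z+\frac{\Psi-\psi}z\Big)=\lambda(e^z-1)=LF_+(g/L).\qquad∎$$

The converse part of Theorem 1 is proved in Appendix A.1.

### 4.2 True and Resampled Labels

We return to the setting of Section 3. From now on, $N$ is an upper bound on the number of distinct projections $(f_P(s_i))_i$ of $\mathcal L$ on any $m^2$ transactions. We may take $N=|\mathcal L|$ for a finite language. For conjunctions of at most $z$ intervals over $d$ features, we may take $N=(1+dm^4)^z$ when $m\ge2$. Put $L=\ln N$ and
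$$\beta=\tfrac56L+4\sqrt L+1.$$

**Theorem 6.** *For every distribution $\gamma$ and every language,*
$$\Delta\ \le\ \min\Big\{\frac R{\mu_-},\ \ \kappa\Big(R+\frac\beta m\Big)\Big\}.$$

*Proof.* Define the vectors $X=(f_P(s)(\ell-\mu))_P$ and $X^\star=(f_P(s)(\xi-\mu))_P$. Note that $\mathbb EX^\star=0$.

*First bound.* The law of $(s,\xi)$ is at least $\mu_-\gamma$ as a measure. We can thus generate a resampled transaction by copying a true one with probability $\mu_-$, and otherwise drawing independently from a residual law. Under this coupling, $\mathbb E[X_i^\star\mid\mathcal D]$ equals $\mu_-X_i$ plus a constant. Its mean is zero, so it equals $\mu_-(X_i-\mathbb EX)$. Jensen's inequality gives $R\ge\mu_-\Delta$.

*Second bound, for at most $N$ patterns.* This step never uses $\mathbb E\ell=\mu$. Let $K\sim\mathrm{Poi}(m)$ be independent of i.i.d. sequences $X_i$ and $X_i^\star$, and put
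$$r=\mathbb E\max_P\Big(\sum_{i\le K}X_i-m\mathbb EX\Big)_P,\qquad r^\star=\mathbb E\max_P\Big(\sum_{i\le K}X^\star_i\Big)_P .$$
Let $g$ and $g^\star$ be the expected maxima of centered Gaussian vectors with covariances $m\mathbb E[XX^\top]$ and $m\mathbb E[X^\star X^{\star\top}]$.

Each of the finitely many values of $X$ is a binary vector times a scalar in $[-1,1]$. Among $X_1,\dots,X_K$ these values occur independent Poisson numbers of times. Approximating each Poisson count by a binomial count puts us in the setting of Theorem 1. Second moments stay bounded, so (1) passes to the limit. The same applies to $X^\star$. Thus $r\le g+L/3$ and $g^\star\le r^\star+L/2$.

Since $(\ell-\mu)^2\le\mu_+^2=\kappa^2\mu(1-\mu)$, we have $\mathbb E[XX^\top]\preceq\kappa^2\mathbb E[X^\star X^{\star\top}]$. Jensen's inequality gives $g\le\kappa g^\star$, and so
$$r\le\kappa\big(r^\star+\tfrac56L\big).\tag{4}$$
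Appendix A.2 returns to a fixed sample size and to general languages, at the cost of the remaining terms of $\beta$. ∎

The next result shows that Theorem 6 is tight, already for the null patterns.

**Proposition 7.**

1. *For every $\mu$ and $m$, the supremum of $Y/R$ over distributions and languages is $1/\mu_-$.*
2. *For every $\mu$ and $d\ge2$, there are a distribution and a language of $d$ single items, all null, such that $\sqrt m\,R\to r_d$ and $\sqrt m\,Y\to\kappa r_d$ as $m\to\infty$. Here $r_d>0$, and $r_d\to\infty$ as $d\to\infty$.*
3. *Let $\mathcal L$ consist of all itemsets over $d+1$ items. For all large $d$ and all $m\ge d$, there is a distribution with $\mu=1/2$ and $Y\ge R+d/(50m)$.*

### 4.3 Guarantees on the FWER

**Theorem 8.** *Fix $\delta\in(0,1)$ and $c\ge1$.*

1. *Let $\mu\ne1/2$ and $\epsilon>0$. There are a distribution with label mean $\mu$ and a finite language for which FSR-U has FWER at least $1-\epsilon$ for all large $m$. This remains true if $\varepsilon$ is replaced by $\rho\tilde d+C/\sqrt m$, for any constants $0\le\rho<\kappa$ and $C$.*
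2. *If $\mu=1/2$, the FWER of FSR-U is at most*
$$\frac{3\delta}4+\frac\delta4\exp\Big(\beta\sqrt{8\Lambda/m}\Big).$$
*This is $\delta+o(1)$ when $\ln N=o(\sqrt m)$.*
3. *Let $\mathcal L$ consist of all itemsets over $d+1$ items, where $d\le m$ and $d/\sqrt m\to\infty$. There are distributions with $\mu=1/2$ for which the FWER of FSR-U tends to $1$.*

A change of threshold restores the guarantee, with no additional mining. Put
$$\varepsilon_0=\sqrt{\Lambda/(2m)},\qquad \mu_0=\min\{\check\mu,1-\hat\mu\},\qquad \kappa_0=\sqrt{(1-\mu_0)/\mu_0}.$$

**Corollary 9.** *In FSR-U, replace $\varepsilon$ by*
$$\varepsilon'=\varepsilon_0+\min\Big\{\frac{\tilde d+\varepsilon_0}{\mu_0},\ \ \kappa_0\Big(\tilde d+\varepsilon_0+\frac\beta m\Big)\Big\},$$
*with $\varepsilon'=\infty$ if $\mu_0=0$. For every distribution, language, $m$, and $c$, with probability at least $1-\delta$ all reported patterns have $\mathsf q_P>0$.*

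As $m$ grows, $\kappa_0$ tends to $\kappa$. By Theorem 8(1), no smaller factor is valid.

## 5 Conclusions

We determined the exact range of the expected supremum of a set system under binary labels, given its Gaussian counterpart and its size. From it we obtained the optimal factor by which label resampling can understate the supremum deviation, and a few-shot threshold that needs no joint independence. The factor $\kappa$ is about $4.4$ for $\mu=0.05$, the most unbalanced label in the experiments of [15]. This is a worst case, and it does not imply that the patterns reported there are false.

Two refinements remain open. The curves of Theorem 1 are extremal over all label means, and we do not know the exact region for one fixed mean. Also, the additive term of Theorem 6 has the right order, but we do not claim that its constant $5/6$ is optimal.

## References

[1] S. Arlot, G. Blanchard, E. Roquain. Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Ann. Statist.* 38, 2010.

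[2] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[3] A. Caplin, B. Nalebuff. Aggregation and imperfect competition: on the existence of equilibrium. *Econometrica* 59, 1991.

[4] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

[5] V. Chernozhukov, D. Chetverikov, K. Kato, Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

[6] M. Émery. On the Azéma martingales. *Séminaire de Probabilités* XXIII, 1989.

[7] M. Fromont. Model selection by bootstrap penalization for classification. *Machine Learning* 66, 2007.

[8] W. Hämäläinen, G. I. Webb. A tutorial on statistically sound pattern discovery. *Data Min. Knowl. Discov.* 33, 2019.

[9] Y. Huang, H. Xu, V. Calian, J. C. Hsu. To permute or not to permute. *Bioinformatics* 22, 2006.

[10] S. Karlin, F. Proschan, R. E. Barlow. Moment inequalities of Pólya frequency functions. *Pacific J. Math.* 11, 1961.

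[11] A. B. Kashlak. Improved Rademacher symmetrization through a Wasserstein based measure of asymmetry. arXiv:1610.08405, 2016.

[12] F. Llinares-López, M. Sugiyama, L. Papaxanthos, K. Borgwardt. Fast and memory-efficient significant pattern mining via permutation testing. *KDD*, 2015.

[13] M. E. Lopes, R. Masini. High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923, 2026.

[14] G. Maillard, A. Saumard. Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415, 2026.

[15] L. Pellegrina, F. Vandin. Efficient discovery of significant patterns with few-shot resampling. *PVLDB* 17(10), 2024. arXiv:2406.11803.

[16] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[17] S. Sharma. Dimension-free comparison estimates for suprema of some canonical processes. arXiv:2312.14308, 2023.

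[18] Z.-Y. Su, X. Sun. Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929, 2026.

[19] M. Talagrand. Gaussian averages, Bernoulli averages, and Gibbs' measures. *Random Structures Algorithms* 21, 2002.

[20] P. H. Westfall, S. S. Young. *Resampling-Based Multiple Testing.* Wiley, 1993.

## A Appendix

### A.1 Proofs of Section 4.1

*Proof of the converse in Theorem 1.* Given two instances on disjoint sets of transactions, form their *product*, whose patterns are the unions of one pattern from each. The quantities $r$, $g$, and $L$ all add under products. Taking products of many copies shows that the closure of the attainable points is convex. It is therefore enough to reach the two curves at each $x>0$. Let $\lambda=x^2L/2$.

*Upper curve.* Let the patterns be $N$ disjoint blocks of $n$ transactions, with centered $\mathrm{Bern}(\lambda/n)$ labels. Let $n\to\infty$ and then $N\to\infty$. We get $g\sim\sqrt{2\lambda L}=xL$, and the block sums become independent centered $\mathrm{Poi}(\lambda)$ variables.

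Fix $0<y<h^{-1}(2/x^2)$. By Cramér's theorem, each block sum exceeds $\lambda y$ with probability $e^{-\lambda h(y)+o(L)}\gg1/N$. So the maximum exceeds $\lambda y$ with probability tending to one, and it is always at least $-\lambda$. Hence $\liminf r/L\ge F_+(x)$, which matches the upper bound.

*Lower curve.* For $x\le1$, use the complements of these blocks. The sum of all labels has mean zero, so again $g\sim xL$. Removing one block gains at most $\lambda$, so $r\le\lambda=LF_-(x)$.

For $x>1$, take the product of the example for $x=1$ with an instance having fair labels and two patterns, the empty one and the full one. Choose its size so that its Gaussian value is asymptotic to $(x-1)L$. By the central limit theorem its binary value is asymptotic to the same quantity. The product tends to $(x,x-\frac12)$.

Finally, $h^{-1}(y)=\sqrt{2y}+y/3+o(y)$ as $y\to0$, so $F_+(x)-x\to1/3$ as $x\to\infty$. Together with $F_-(1)-1=-1/2$, this shows that the constants in (1) are optimal. ∎

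### A.2 Proofs of Section 4.2

*End of the proof of Theorem 6.* Let $A(k)=\mathbb E\sup_P\sum_{i\le k}(X_i-\mathbb EX)_P$, and define $A^\star(k)$ in the same way from $X^\star$. Then $A(m)=m\Delta$ and $A^\star(m)=mR$.

*Fixed sample size.* Suppose there are at most $N$ patterns. All entries of $X$ and $X^\star$ lie in $[-\mu,1-\mu]$. Hoeffding's maximal inequality [2] then gives $A(m),A^\star(m)\le\sqrt{mL/2}$. Put
$$e_m=\mathbb E(K/m-1)_+=\mathbb E(1-K/m)_+\le\frac1{2\sqrt m}.$$

Evaluate the Poisson sum defining $r$ at the pattern maximizing $\sum_{i\le m}(X_i-\mathbb EX)$, with ties broken in a fixed order. By symmetry, each of the first $m$ centered summands contributes $A(m)/m$ in expectation. Later summands, and the term $(K-m)\mathbb EX$, contribute zero. Hence $r\ge(1-e_m)A(m)$.

Next, $A^\star(k)\le\max\{1,k/m\}A^\star(m)$. For $k\le m$ this is Jensen's inequality, and for $k>m$ it follows by averaging over subsets of size $m$. Hence $r^\star\le(1+e_m)A^\star(m)$. With (4), these bounds give
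$$A(m)\le\kappa\Big(A^\star(m)+\tfrac56L+\sqrt{L/2}\Big).\tag{5}$$

*General languages.* Draw $M=m^2$ transactions from $\gamma$, and let $\gamma_M$ be their empirical distribution. It distinguishes at most $N$ patterns, so (5) applies to $\gamma_M$, with the constant $\mu$ unchanged.

A sample from $\gamma_M$ is given by $m$ uniform indices. Replacing each repeated index by an unused one yields an i.i.d. sample from $\gamma$. The expected number of replacements is at most $\binom m2/M\le1/2$, and each changes every sum by at most $1$. Symmetrization and the finite maximal inequality [2] bound the error in the centering:
$$m\,\mathbb E\sup_P(\mathbb E_{\gamma_M}X-\mathbb E_\gamma X)_P\le2m\sqrt{2L/M}=2\sqrt{2L}.$$
Therefore
$$A_\gamma(m)\le\mathbb EA_{\gamma_M}(m)+\tfrac12+2\sqrt{2L},\qquad \mathbb EA^\star_{\gamma_M}(m)\le A^\star_\gamma(m)+\tfrac12.$$
Since $\kappa\ge1$ and $\sqrt{1/2}+2\sqrt2<4$, we conclude that $m\Delta\le\kappa(mR+\beta)$. ∎

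*Proof of Proposition 7.* The first two parts use the same distribution. Fix $\omega\in(0,1)$, and call *rare* a label value of probability $\mu_-$. Given the rare label, the $d$ items are present independently, each with probability $\omega$. Given the other label, they are all present with probability $\omega$, and all absent otherwise. Every item is independent of the label, so the language of single items is entirely null.

(1) Fix $m$ and let $d\to\infty$. Every subset of the rare transactions eventually occurs as the projection of an item. On the other transactions all items agree. Hence
$$R\to\mu_-\mathbb E(\xi-\mu)_+=\mu_-\,\mu(1-\mu).$$
Similarly, $Y$ tends to $(1-\omega)\mu(1-\mu)$ if the rare label is $1$, and to $\omega\mu(1-\mu)$ if it is $0$. Letting $\omega$ tend to $0$ or $1$, respectively, gives $Y/R\to1/\mu_-$. Theorem 6 gives the matching upper bound.

(2) Fix $d$ and take $\omega=1/2$. Two items differ with probability $\mu_-/2$, and only on rare transactions, where $|\ell-\mu|=\mu_+$. So for $P\ne P'$,
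$$\mathbb E(X_P-X_{P'})^2=\tfrac12\mu_-\mu_+^2,\qquad \mathbb E(X^\star_P-X^\star_{P'})^2=\tfrac12\mu_-^2\mu_+ .$$
Let $\Gamma_d$ be the expected maximum of $d$ independent standard normals. A centered Gaussian vector whose pairwise differences all have variance $2v$ has expected maximum $\sqrt v\,\Gamma_d$. The central limit theorem and bounded second moments give the claim, with $r_d=\frac12\mu_-\sqrt{\mu_+}\,\Gamma_d$.

(3) Let $k=\lfloor0.6d\rfloor$. A transaction of *type* $j\in\{0,\dots,d\}$ contains every item except item $j$. Each type $j\ge1$ has probability $1/(2m)$ and label $1$. Type $0$ has probability $k/(2m)$ and label $0$. The remaining transactions contain all items, and their labels are chosen so that $\mu=1/2$.

For $J\subseteq\{1,\dots,d\}$ with $|J|=k$, the itemset $P=\{0\}\cup J$ excludes equal masses of the two classes, so it is null. If $n_j$ counts the transactions of type $j$, then
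$$m\,\mathsf q_P(\mathcal D)=\sum_i(\ell_i-\tfrac12)+\tfrac12n_0-\tfrac12\sum_{j\in J}n_j .$$
The number of unobserved types $j\ge1$ has mean $d(1-\frac1{2m})^m$, which exceeds $0.603d$ for large $d$. Its variance is at most $d$, since the indicators are negatively correlated. So at least $k$ types are unobserved, except with probability $O(1/d)$. By Cauchy–Schwarz, $\mathbb E\min_J\sum_{j\in J}n_j=O(\sqrt d)$. Hence $mY\ge k/4-O(\sqrt d)$.

Under resampling, the sum over all transactions has mean zero. Excluding a type $j\ge1$ gains at most $1/2$ for each of its transactions with $\xi_i=0$, which is $1/8$ in expectation. Excluding type $0$ gains $O(\sqrt d)$ in expectation. Hence $mR\le d/8+O(\sqrt d)$, and $m(Y-R)\ge d/40-O(\sqrt d)$. ∎

### A.3 Proofs of Section 4.3

Generate the resampled labels as $\xi_{ij}=\mathbf 1[V_{ij}\le\hat\mu]$, with independent uniform variables $V_{ij}$. Let $\xi^0_{ij}$ and $\tilde d^0$ be the quantities obtained with $\mu$ in place of $\hat\mu$ and $\check\mu$. Then $\mathbb E\tilde d^0=R$. Put $W=\sup_{P\in\mathcal L}(\mathsf q_P(\mathcal D)-\mathsf q_P)$, so that $\mathbb EW=\Delta$.

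The variables $W$ and $\tilde d^0$ change by at most $1/m$ when one transaction and its uniform variables change. On $E_T$ we have $\tilde d\ge\tilde d^0$. On $E_T$ we also have $\bar{\mathsf q}_P(\mathcal D)\le\mathsf q_P(\mathcal D)+\varepsilon_T\mathsf f_P(\mathcal D)$. So on $E_T$, if a pattern with $\mathsf q_P\le0$ is reported, then $W$ is at least the threshold in use, $\varepsilon$ or $\varepsilon'$.

*Proof of Theorem 8, parts 1 and 3.* Consider a finite language and a threshold that is at most $\rho\tilde d+C/\sqrt m$. The threshold $\varepsilon$ has this form with $\rho=1$ and $C=C(\delta)$, because $\tilde d\le1$. Let $W^\star=\max_{P\in\mathcal L^\star}\mathsf q_P(\mathcal D)$. If no null pattern is reported, then
$$W^\star\le\rho\tilde d+C/\sqrt m+\varepsilon_T+|\mu(\mathcal D)-\mu|.$$
Moreover,
$$\tilde d\le\tilde d^0+\frac1{cm}\sum_{i,j}|\xi_{ij}-\xi^0_{ij}|+|\check\mu-\mu|,$$
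and the last two terms have expectation $O(m^{-1/2})$. By McDiarmid's inequality, so do $|W^\star-Y|$, $|\tilde d^0-R|$, and $|\mu(\mathcal D)-\mu|$. When $Y>\rho R$, Markov's inequality therefore gives
$$\mathrm{FWER}\ge1-\frac{C'}{\sqrt m\,(Y-\rho R)},$$
where $C'$ depends only on $\delta$, $\rho$, and $C$. Part 1 follows from Proposition 7(2) with $d$ large, and part 3 follows from Proposition 7(3). ∎

*Proof of Theorem 8, part 2.* We follow the concentration steps of [15]. Let $Z=\mathbb E[\tilde d^0\mid s_1,\dots,s_m]$. By McDiarmid's inequality in the $cm$ labels, $Z\le\tilde d^0+\sqrt{\Lambda/(2cm)}$ with probability at least $1-\delta/4$.

Since $\mu=1/2$, the variable $2mZ$ is a conditional Rademacher average, and so it is self-bounding. A self-bounding variable $T$ satisfies $\Pr(T\le\mathbb ET-x)\le e^{-x^2/(2\mathbb ET)}$ [2, Theorem 6.12]. Hence $R\le Z+\sqrt{R\Lambda/m}$ with probability at least $1-\delta/4$. Solving for $R$ gives
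$$R\le Z+\frac\Lambda{2m}+\sqrt{\Big(\frac\Lambda{2m}\Big)^2+\frac{Z\Lambda}m}.$$

On these two events and $E_T$, we have $\nu=1/4$ and $Z\le\hat r$. Thus $R\le\hat d$, and Theorem 6 gives
$$\varepsilon\ge R+\varepsilon_0\ge\Delta+\varepsilon_0-\beta/m.$$
If $\beta/m\le\varepsilon_0$, then
$$\Pr(W\ge\Delta+\varepsilon_0-\beta/m)\le e^{-2m(\varepsilon_0-\beta/m)^2}\le\tfrac\delta4e^{4\varepsilon_0\beta}.$$
Otherwise the last expression exceeds $1$. Since $4\varepsilon_0=\sqrt{8\Lambda/m}$, a union bound completes the proof. ∎

*Proof of Corollary 9.* By McDiarmid's inequality, each of the events $R\le\tilde d^0+\varepsilon_0$ and $W<\Delta+\varepsilon_0$ has probability at least $1-\delta/4$. On their intersection with $E_T$, we have $0\le R\le\tilde d+\varepsilon_0$, $\mu_0\le\mu_-$, and $\kappa_0\ge\kappa$. Theorem 6 then gives $\varepsilon'\ge\Delta+\varepsilon_0>W$. So no pattern with $\mathsf q_P\le0$ is reported. ∎
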